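# Optimal charge cutoffs for invariant multiplication networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplication layers of Yarotsky's charge-conserving convnet produce planar rotation invariants without using charges larger than those of their input. We determine, up to absolute constants and in the limit of large input charge, how far this property extends to an arbitrary compact connected Lie group $G$. The inputs have highest weights of norm at most $R$ and arbitrary multiplicities; depth and width are unrestricted. For fixed $G$ and $R\to\infty$, uniform approximation of all continuous invariants requires hidden charges of order $\sqrt{\operatorname{rank}G}\,R$, and this order suffices. For computing all polynomial invariants, the necessary and sufficient order is $\sqrt{\dim G}\,R$. For $\mathrm{SO}(\nu)$ acting on symmetric tensors of order at most $L$, the corresponding hidden tensor orders are $\Theta(\nu L)$ and $\Theta(\nu^{3/2}L)$ once $L$ is large in terms of $\nu$. We also prove lower bounds $c\nu L$ and $c\nu^{3/2}\sqrt{L(L+\nu)}$, valid for all $\nu,L\ge3$.

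## 1 Introduction

### 1.1 Motivation

The charge-conserving convnet of [18, Section 4] first smooths a planar signal and computes its derivatives up to some order $L$. It then combines the derivatives at each point by equivariant products. The derivatives carry $\mathrm{SO}(2)$-charges in $[-L,L]$, and the products are confined to the same range. Nothing is lost by this: an invariant monomial can always be evaluated by repeatedly multiplying two factors of opposite sign.

That construction is restricted to the plane, where the rotation group is abelian. Section 5 of [18] suggests products of representations as a tool for more general invariant models. For such models one must decide how large the hidden charges should be.

The question has two readings. We may ask that the network produce every polynomial invariant, which is how completeness is proved in [18]. Or we may ask only for the conclusion of that proof, uniform approximation of continuous invariants. We show that the first requirement is governed by the dimension of the group and the second by its rank.

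### 1.2 Related work

Products of irreducible representations underlie tensor field networks [17] and Clebsch–Gordan networks [13]. Universality theorems for networks of this kind are proved in [3, 10], with representations allowed to grow with the degree of the approximating polynomial. A cutoff can then be deduced from a degree bound, such as those of [8] for generating invariants or [12] for separating invariants of point clouds. However, degrees of generators can be exponential in the dimension [9]. Lower bounds on tensor order for permutation groups appear in [14]. We are not aware of earlier matching bounds for general compact groups, or of a separation between the two cutoffs.

Several ingredients are borrowed:

- Lemma 2.2 is a Steinitz-type statement proved by the linear dependence method of Bárány and Grinberg [2].
- The passage from large representations to random vectors is the usual semiclassical limit; see [7].
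- Fixing an auxiliary input to pass to its stabilizer is used for degree bounds in [9].
- Lemma 4.5 and its use on expanders follow the pattern of the Cai–Fürer–Immerman construction [6] and of Grigoriev's degree bounds [11].
- Balanced cuts of a contraction tree are a standard source of lower bounds; see [1].

### 1.3 Contribution of this paper

We prove three results.

- In Section 3 we show that, for a fixed compact connected Lie group of dimension $d$ and large $R$, the least cutoff giving all polynomial invariants is $\Theta(\sqrt d\,R)$ (Theorem 3.1). The same cutoff governs approximation of smooth invariants together with their derivatives.
- In Section 4 we show that, in the same limit, the least cutoff for uniform approximation is $\Theta(\sqrt r\,R)$, where $r$ is the rank (Theorem 4.1). The main step uses features of bounded charge to reduce the problem to a group with abelian identity component.
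- In Section 5 we treat $\mathrm{SO}(\nu)$, measuring features by tensor order (Theorem 5.1). The lower bounds hold for all $\nu,L\ge3$ and are attained, up to constants, for large $L$. Already for third derivatives, computing all polynomial invariants requires hidden order $\Omega(\nu^2)$.

The constants implied by $\Theta$ and $\Omega$ are absolute.

## 2 Multiplication networks and trees

### 2.1 The model

Let $G$ be a compact Lie group with a fixed Ad-invariant inner product on its Lie algebra $\mathfrak g$. Modules are finite-dimensional and carry invariant inner products. They are real unless stated otherwise, and a complex module may be regarded as a real one.

A *type* is an isomorphism class of complex irreducible modules. The types of a real module are those occurring in its complexification. All sets of types below contain the trivial type and are closed under duality.

The *charge* of a module $(V,\pi)$ is
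$$\|V\|=\max_{X\in\mathfrak g,\ |X|\le1}\|d\pi(X)\|,$$
which is the largest norm of a weight of $V$. Charge is subadditive under tensor products and does not increase on restriction to a subgroup. The Casimir eigenvalue of a type satisfies $\operatorname{Cas}(\lambda)\ge\|\lambda\|^2$. Integrals over groups use the Haar probability measure.

**Definition 2.1.** A **multiplication network** is a composition $W=W_0\to W_1\to\dots\to W_N$ of equivariant polynomial maps of degree at most 2. It is a **$\mathcal B$-network** if every $W_t$ has types in $\mathcal B$. It has **cutoff** $K$ if every $\|W_t\|\le K$. It is **scalar** if $W_N=\mathbb R$ with the trivial action.

For $\mathrm{SO}(2)$ these are the multiplication layers of [18], written in real form. Networks can be run in parallel without introducing new types, so the scalar $\mathcal B$-networks on $W$ form an algebra.

**Definition 2.2.** Let $\mathcal S\subset\mathcal B$ be sets of types. We call $\mathcal B$ **exact** for $\mathcal S$ if, on every module with types in $\mathcal S$, every polynomial invariant is a $\mathcal B$-network. We call $\mathcal B$ **universal** for $\mathcal S$ if, on every such module, scalar $\mathcal B$-networks approximate every continuous invariant uniformly on compact sets.

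By the Stone–Weierstrass theorem, universality means that scalar networks separate orbits. Polynomial invariants separate orbits, so exactness implies universality.

Let $K_{\rm ex}(R)$ and $K_{\rm un}(R)$ be the infima of the $K\ge R$ for which the types of charge at most $K$ are exact, respectively universal, for the types of charge at most $R$.

### 2.2 Trees

A *tree* on a finite set $I$ is the family of subsets obtained by starting from $I$ and repeatedly splitting sets into two nonempty parts, down to singletons. We write $[m]=\{1,\dots,m\}$.

Let $V_1,\dots,V_m$ be complex modules. For $J\subset[m]$, let $G$ act on $V_1\otimes\dots\otimes V_m$ through the factors in $J$ only, and let $P_J$ be the projection onto the types in $\mathcal B$ for this action. These projections commute with the full action of $G$. They commute with one another for nested or disjoint sets. For a tree $\mathcal T$, put $P_{\mathcal T}=\prod_{J\in\mathcal T}P_J$.

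**Lemma 2.1.** *The following are equivalent.*

*(a) $\mathcal B$ is exact for $\mathcal S$.*

*(b) On every module with types in $\mathcal S$, scalar $\mathcal B$-networks are dense in the smooth invariants, for uniform convergence of each derivative on compact sets.*

*(c) Whenever $V_1,\dots,V_m$ have types in $\mathcal S$ and $0\ne\psi\in(V_1\otimes\dots\otimes V_m)^G$, there is a tree $\mathcal T$ on $[m]$ with $P_{\mathcal T}\psi\ne0$.*

*Proof.* Call an invariant multilinear form a *tree form* if it is obtained by composing equivariant bilinear maps along a tree $\mathcal T$, through modules with types in $\mathcal B$. Such a form $\ell$ satisfies $\ell P_{\mathcal T}=\ell$. Conversely, $\ell P_{\mathcal T}$ is a tree form for every invariant form $\ell$: use the map $(u,v)\mapsto P_J(u\otimes v)$ at the node $J$. Thus (c) says that tree forms span all invariant multilinear forms.

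A homogeneous polynomial invariant is the restriction of an invariant multilinear form to the diagonal. Taking real parts, we see that (c) implies (a). Polynomial approximation followed by averaging shows that (a) implies (b).

Assume (b). Embed each $V_i$ in the complexification of a real module $U_i$ with types in $\mathcal S$, and consider a network on $\bigoplus U_i$. In each layer, take the part of the output that is linear in the inputs indexed by $J$ and independent of the others. For $J=\varnothing$ this is an invariant vector. For $J\ne\varnothing$, induction on the layers shows that it is a sum of compositions along trees on $J$.

Hence the multilinear Taylor coefficient at $0$ of a scalar network lies in the span of the tree forms. This span is closed, so by (b) it contains every invariant multilinear form on $\prod U_i$. Complexifying and restricting to the $V_i$ gives (c). ∎

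We also need a statement about ordinary vectors. Write $v_J=\sum_{i\in J}v_i$.

**Lemma 2.2.** *For any $v_1,\dots,v_k$ in the unit ball of $\mathbb R^n$, there is a tree $\mathcal T$ on $[k]$ with $|v_J|\le\max(|v_{[k]}|,\sqrt{n+1})$ for all $J\in\mathcal T$.*

*Proof.* By recursion, it suffices to find one split when $k\ge2$. An extreme point of $\{\xi\in[-1,1]^k:\sum\xi_iv_i=0\}$ has at most $n$ coordinates different from $\pm1$. Round these independently to $\pm1$, preserving their means. The second moment shows that some signs satisfy $|\sum\epsilon_iv_i|\le\sqrt n$.

Put $s=v_{[k]}$. If $|s|>\sqrt n$, the signs are not all equal, and the two sign classes have sums of norm at most $(|s|+\sqrt n)/2\le|s|$. If $|s|\le\sqrt n$, split off an index $i$ with $\langle v_i,s\rangle\ge0$. Then $|s-v_i|^2\le n+1$. ∎

## 3 Polynomial invariants and the dimension

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every compact connected Lie group of dimension $d\ge1$,*
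$$c\sqrt d\le\liminf_{R\to\infty}\frac{K_{\rm ex}(R)}R\le\limsup_{R\to\infty}\frac{K_{\rm ex}(R)}R\le\sqrt{d+1}.$$
*The upper bound holds for every compact Lie group, connected or not.*

### 3.1 Sufficiency

For finite groups all charges vanish and there is nothing to prove. Otherwise fix $\kappa>\sqrt{d+1}$, and suppose that the cutoff $\kappa R$ fails to be exact along a sequence $R\to\infty$. For each such $R$, choose a unit vector $\psi$ violating Lemma 2.1(c), with the least possible number $m$ of factors. Then $m\ge2$. Passing to a subsequence, we may assume that $m$ is constant or tends to infinity.

**1. A consequence of minimality.** Let $Q_I$ be the projection onto charges at most $R$ for the action on the factors in $I$. We claim that
$$Q_IP_{\mathcal T}\psi=0\qquad\text{whenever }|I|\ge2\text{ and }\mathcal T\text{ is a tree on }I.\tag{3.1}$$
If not, regard the range of $Q_I$ in $\bigotimes_{i\in I}V_i$ as a single factor of charge at most $R$. By minimality, there is a tree $\mathcal T'$ on the new factors with $P_{\mathcal T'}Q_IP_{\mathcal T}\psi\ne0$. Attaching $\mathcal T$ to the leaf $I$ of $\mathcal T'$ contradicts the choice of $\psi$.

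**2. The classical limit.** Take an orthonormal basis $(e_a)$ of $\mathfrak g$, and let $X_i^a=\sqrt{-1}\,d\pi_i(e_a)/R$ act on the $i$th factor. These operators are Hermitian and satisfy $\|\sum_ay_aX_i^a\|\le|y|$. Their commutators have norm $O(1/R)$. For a noncommutative polynomial $p$, put
$$\omega_R(p)=\mathbb E_\sigma\langle\psi,p(X_{\sigma(1)},X_{\sigma(2)},\dots)\psi\rangle,$$
where $\sigma$ is a uniformly random permutation of $[m]$.

Along a further subsequence, $\omega_R$ converges on every monomial. The limit $\omega$ is a positive functional on commutative polynomials, and it satisfies $\omega(p^2\langle y,X_i\rangle^2)\le|y|^2\omega(p^2)$ for real $p$. By the spectral theorem, it is the moment functional of random vectors $v_1,v_2,\dots$ in the unit ball of $\mathbb R^d$. This sequence is exchangeable, and it is finite or infinite according to the behavior of $m$.

Fix $k\ge2$ not exceeding its length, and a tree $\mathcal T$ on $[k]$. The operators
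$$C_J=\sum_a\Big(\sum_{i\in J}X_i^a\Big)^2,\qquad J\in\mathcal T,$$
are Casimir operators divided by $R^2$. They commute and are bounded uniformly in $R$. Their joint spectral distribution in the state $\omega_R$ therefore converges weakly to the law of $(|v_J|^2)_{J\in\mathcal T}$.

By (3.1) and $\operatorname{Cas}(\lambda)\ge\|\lambda\|^2$, this distribution gives no mass to the open set where $C_{[k]}<1$ and all $C_J<\kappa^2$. The limit law gives it no mass either. Taking the union over trees and using Lemma 2.2, we obtain
$$\mathbb P(|v_1+\dots+v_k|<1)=0\qquad\text{for every admissible }k\ge2.\tag{3.2}$$

**3. Use of invariance.** Since $\psi$ is invariant, $\sum_iX_i^a\psi=0$. If $m$ is constant, then $v_{[m]}=0$ almost surely, contradicting (3.2).

If $m\to\infty$, the identity
$$m\,\omega_R(X_1\cdot X_1)+m(m-1)\,\omega_R(X_1\cdot X_2)=0$$
gives $\mathbb E\langle v_1,v_2\rangle=0$. By de Finetti's theorem, the $v_i$ are independent and identically distributed conditionally on a random law. The expected squared norm of the mean of that law equals $\mathbb E\langle v_1,v_2\rangle$, so the mean vanishes almost surely.

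For a compactly supported law with mean zero, write $0=\sum\alpha_ju_j$ as a finite convex combination of points of its support. There are arbitrarily large integers $N$ for which all $N\alpha_j$ are arbitrarily close to integers $n_j\ge0$. So we can arrange $|\sum n_ju_j|<1$ with $k=\sum n_j\ge2$. A sum of $k$ independent samples then has norm less than 1 with positive probability. Summing over $k$ and averaging over the random law contradicts (3.2). ∎

### 3.2 Necessity

For a finite set of types, put $\Sigma(\mathcal B)=\sum_{\mu\in\mathcal B}(\dim\mu)^2$. This is the dimension of the space spanned by their matrix coefficients. For a probability distribution $p$ on types, with characters $\chi_\lambda$, put
$$\phi=\sum_\lambda p_\lambda\frac{\chi_\lambda}{\dim\lambda},\qquad\phi_{\mathcal S}=\sum_{\lambda\in\mathcal S}p_\lambda\frac{\chi_\lambda}{\dim\lambda}.$$

**Lemma 3.1.** *If $\mathcal B$ is finite and exact for $\mathcal S$, then for every $m\ge3$*
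$$\int\phi_{\mathcal S}^m\le\Sigma(\mathcal B)\sum_{m/3\le k\le2m/3}\binom mk\int|\phi|^k\int|\phi|^{m-k}.\tag{3.3}$$
*Suppose in addition that $d\ge1$, $\phi\ge0$ and $p(\mathcal S)\ge3/4$. If, for some $\Lambda,v>0$, the set $\{\phi\ge3/4\}$ has measure at least $\Lambda^{-d}v$ and $\int\phi^d\le\Lambda^dv$, then*
$$\Sigma(\mathcal B)\ge(256\Lambda^3)^{-d}\,v^{-1}.\tag{3.4}$$

*Proof.* Every tree on $[m]$ contains a set $I$ with $m/3\le|I|\le2m/3$: descend from the root, always into the larger part. Let $\lambda_1,\dots,\lambda_m\in\mathcal S$, and let $N_I(\mu)$ be the multiplicity of $\mu$ in $\bigotimes_{i\in I}\lambda_i$. By Lemma 2.1, the invariants are spanned by their images under the $P_I$ for such $I$. Hence
$$\dim(\lambda_1\otimes\dots\otimes\lambda_m)^G\le\sum_{m/3\le|I|\le2m/3}\ \sum_{\mu\in\mathcal B}N_I(\mu)N_{I^c}(\mu^*).$$
Multiply by $\prod_i(p_{\lambda_i}/\dim\lambda_i)$ and sum over all $\lambda_i\in\mathcal S$. The left side becomes $\int\phi_{\mathcal S}^m$. On the right, extend the sums to all types. The weighted sum of $N_I(\mu)$ is then
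$$\int\phi^{|I|}\overline{\chi_\mu}\le\dim\mu\int|\phi|^{|I|},$$
and similarly for $I^c$. This proves (3.3).

Under the additional assumptions, $\phi_{\mathcal S}$ is real, $|\phi-\phi_{\mathcal S}|\le1/4$ and $0\le\phi\le1$. With $m=4d$, inequality (3.3) gives $2^{-4d}\Lambda^{-d}v\le\Sigma(\mathcal B)\,2^{4d}\Lambda^{2d}v^2$. ∎

We apply the lemma to the heat kernel $h_t=\sum_\lambda(\dim\lambda)e^{-t\operatorname{Cas}(\lambda)}\chi_\lambda>0$ of the connected group $G$. We use the standard asymptotics
$$h_t(\exp\sqrt tX)\sim\operatorname{vol}(G)(4\pi t)^{-d/2}e^{-|X|^2/4}\qquad(t\to0),\tag{3.5}$$
locally uniformly in $X$, where $\operatorname{vol}$ is Riemannian volume. The volume $\beta_d$ of the Euclidean unit ball satisfies $(4/d)^{d/2}\le\beta_d\le(2\pi e/d)^{d/2}$.

Take $\phi=h_t/h_t(1)$ with $t=4d/R^2$, and put $v=R^{-d}/\operatorname{vol}(G)$. As $R\to\infty$,
$$p\{\|\lambda\|>R\}\le e^{-tR^2/2}\,\frac{h_{t/2}(1)}{h_t(1)}\longrightarrow(\sqrt2e^{-2})^d<\frac14.$$
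Since $e^{-1/4}>3/4$, we eventually have $\phi\ge3/4$ on the ball of radius $\sqrt t$, whose measure is at least $(1-o(1))4^dv$. Also, by (3.5),
$$\int\phi^d=\frac1{h_t(1)}\int h_t\,\phi^{d-1}\sim\frac{d^{-d/2}}{h_t(1)}\sim(16\pi)^{d/2}v.$$
So (3.4) applies with $\Lambda=8$. For large $R$, every exact set satisfies $\Sigma(\mathcal B)\ge2^{-17d}R^d\operatorname{vol}(G)$.

Now let $\mathcal B$ consist of the types of charge at most $K$. Their matrix coefficients are Laplace eigenfunctions with eigenvalues at most $K^2+O(K)$. By Weyl's law, for large $K$,
$$\Sigma(\mathcal B)\le(1+o(1))\,\beta_d\operatorname{vol}(G)(K/2\pi)^d\le\operatorname{vol}(G)(K/\sqrt d)^d.$$
Hence $K\ge2^{-17}\sqrt d\,R$. This completes the proof of Theorem 3.1. ∎

## 4 Uniform approximation and the rank

Throughout this section, $G$ is connected.

**Theorem 4.1.** *For every compact connected Lie group of rank $r\ge1$,*
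$$\sqrt{\frac{r+1}{12}}\le\liminf_{R\to\infty}\frac{K_{\rm un}(R)}R\le\limsup_{R\to\infty}\frac{K_{\rm un}(R)}R\le3\sqrt{r+1}.$$

The upper bound rests on two observations. Once a network has computed a vector with stabilizer $H$, it can imitate $H$-equivariant networks (Section 4.1). If the semisimple part of $H$ moves the input, such a network can produce a new vector of bounded charge that makes the stabilizer smaller (Section 4.2). After boundedly many steps, only a torus and a finite group remain.

### 4.1 Passing to a stabilizer

Closed subgroups $H\subset G$ carry the restricted inner product, and $H^0$ denotes the identity component.

**Lemma 4.1.** *For each closed $H\subset G$, there is $C$ such that every $H$-module $Y$ embeds $H$-equivariantly in a $G$-module of charge at most $\|Y\|+C$.*

*Proof.* We may assume that $Y$ is complex and irreducible. Let $Y_\mu$ be one of its $H^0$-constituents, with highest weight $\mu$. Choose maximal tori $T_H\subset T$ of $H^0$ and $G$. The weights of $T$ that vanish on $T_H$ form a full lattice in $\mathfrak t_H^\perp$. Hence $\mu$ extends to a weight $\tilde\mu$ of $T$ with $|\tilde\mu|^2\le|\mu|^2+C_0^2$, where $C_0$ does not depend on $\mu$.

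Let $V$ be the irreducible $G$-module with extremal weight $\tilde\mu$, so that $\|V\|=|\tilde\mu|$. Some $H^0$-constituent of $V$ contains the weight $\mu$. It has the form $Y_{\mu+\beta}$, with $\beta$ a sum of positive roots of $H^0$. Since $\langle\mu,\beta\rangle\ge0$ and $|\mu+\beta|\le|\tilde\mu|$, we get $|\beta|\le C_0$.

By the theorem of Parthasarathy, Ranga Rao and Varadarajan [15], $Y_\lambda\otimes Y_\mu^*$ always contains the irreducible module with extremal weight $\lambda-\mu$. Thus $Y_\mu\subset V\otimes Z^*$, where $Z$ has extremal weight $\beta$. Frobenius reciprocity gives
$$Y\subset V\otimes\operatorname{Ind}_{H^0}^HZ^*.$$
There are finitely many possibilities for the last factor, and each embeds in some $G$-module. ∎

**Lemma 4.2.** *For each $G$-module $A$, there is $C$ such that every polynomial equivariant map from $A$ to a $G$-module $P$ is a network with cutoff $\max(\|P\|,C)$.*

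*Proof.* It suffices to treat $P=V_\lambda$, the complex irreducible module with highest weight $\lambda$. The Cartan products $V_\lambda\otimes V_\mu\to V_{\lambda+\mu}$ make $\bigoplus_\lambda V_\lambda$ a commutative associative algebra. It is finitely generated, because the monoid of dominant weights is. By Hilbert's finiteness theorem, the algebra $\bigoplus_\lambda(\mathbb C[A]\otimes V_\lambda)^G$ of polynomial equivariants has finitely many generators $\Phi_i:A\to V_{\lambda_i}$.

Each generator is a network with some finite cutoff. Every equivariant with values in $V_\lambda$ is a linear combination of products of generators whose weights sum to $\lambda$. Evaluate each product along a tree given by Lemma 2.2. The intermediate charges are at most $\max(|\lambda|,\sqrt{r+1}\max_i|\lambda_i|)$. ∎

We will use the standard fact that the stabilizers of vectors in a fixed module fall into finitely many conjugacy classes [5].

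**Lemma 4.3.** *For each $G$-module $A$, there is $C_A$ with the following property. Let $a\in A$ have stabilizer $H$, let $W$ be a $G$-module with $\|W\|\le M$, and let $u:W\to Y$ be a network for the group $H$ with cutoff $M$. Then there are an $H$-equivariant embedding $\iota$ of $Y$ in a $G$-module $\tilde Y$ of charge at most $\|Y\|+C_A$, and a network $\tilde u:W\oplus A\to\tilde Y$ for $G$ with cutoff $3M+C_A$, such that*
$$\tilde u(x,a)=\iota u(x)\qquad(x\in W).$$
*If $u$ is scalar, one can take $\tilde Y=\mathbb R$ and $\iota=\mathrm{id}$.*

*Proof.* By Lemma 4.1, embed the modules of $u$ in $G$-modules, increasing each charge by at most $C$. We can choose $C$ depending only on $A$. Leave $W$, and a scalar output, unchanged. Extend the layers to the larger modules using $H$-equivariant projections.

Each extended layer is an $H$-fixed element $p$ of the $G$-module $P$ of all polynomial maps of degree at most 2 between two such modules. Here $\|P\|\le3(M+C)$.

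The map $ga\mapsto gp$ is well defined and continuous on the orbit of $a$. Approximating it by polynomials and averaging, we see that $p$ is a limit of values at $a$ of polynomial equivariants $A\to P$. These values form a linear subspace, so $p=\Phi(a)$ for one such equivariant $\Phi$.

Compute $\Phi$ from the second input by Lemma 4.2. To apply the layer to a vector $y$, first form $(1,y,y\otimes y)$ and then pair it bilinearly with $\Phi(a)$. Both steps are $G$-equivariant and respect the stated cutoff. ∎

### 4.2 Lowering the charge

For a compact Lie group $H$, let $D=D(H)$ be the commutator subgroup of $H^0$. It is closed, connected, semisimple and normal in $H$.

**Lemma 4.4.** *There is $b=b(H)$ with the following property. If $x$ is a vector in an $H$-module $W$ and is not fixed by $D$, then there is a network $u$ for $H$, with cutoff $\max(\|W\|,b)$ and output charge at most $b$, such that $u(x)$ is not fixed by $D$.*

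*Proof.* First consider a nontrivial complex irreducible $D$-module $V$ of charge $q$, and a unit vector $v\in V$. We claim that, for a suitable $b$, the vector $v\otimes\bar v$ has a nonzero component in a nontrivial type of charge at most $\max(q/2,b)$.

Let $c_\mu$ be the squared norms of its isotypic components. Their sum is 1, and the trivial type contributes $1/\dim V$. If $h_t$ is the heat kernel of $D$, then
$$\int_Dh_t(g)|\langle v,gv\rangle|^2\,dg=\sum_\mu c_\mu e^{-t\operatorname{Cas}(\mu)}.\tag{4.1}$$
Take $t=\tau/q^2$. If no nontrivial type of charge at most $q/2$ occurs, the right side is at most $1/\dim V+e^{-\tau/4}$.

On the ball of radius $1/(2q)$ we have $|gv-v|\le1/2$, and so $|\langle v,gv\rangle|^2\ge1/4$. By (3.5), as $q\to\infty$ the left side of (4.1) is at least
$$\frac14\int_{|X|\le1/2}(4\pi\tau)^{-(\dim D)/2}e^{-|X|^2/(4\tau)}\,dX-o(1).$$
The integral decays only polynomially in $\tau$. Fix $\tau$ so that the first term exceeds $e^{-\tau/4}$. Since $D$ is semisimple, $\dim V\to\infty$ as $q\to\infty$. We therefore get a contradiction for all $q$ larger than some $q_0$.

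For $q\le q_0$, some nontrivial type occurs because $\dim V>1$, and its charge is at most $2q_0$. This proves the claim with $b=2q_0$.

Now let $\Pi$ project $W\otimes W$ onto those $H$-types that have charge at most $\max(\|W\|/2,b)$ and on which $D$ acts nontrivially. The $H^0$-constituents of an $H$-type are conjugate. Hence $\Pi$ is also a sum of $H^0$-isotypic projections, and its range contains no nonzero $D$-fixed vector.

Decompose $W_{\mathbb C}$ into irreducible $H^0$-modules. The vector $x$ has a nonzero component $v$ in a summand $V$ on which $D$ acts nontrivially. The center of $H^0$ acts on $V$ by scalars. So $V$ is irreducible for $D$, and charges in $V\otimes\bar V$ are the same for $D$ as for $H^0$. The block of $x\otimes x=x\otimes\bar x$ in $V\otimes\bar V$ is $v\otimes\bar v$. By the claim, $\Pi(x\otimes x)\ne0$.

Thus one layer lowers the charge to at most $\max(\|W\|/2,b)$ and leaves a vector not fixed by $D$. Repeating this step proves the lemma. ∎

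### 4.3 Sufficiency

Fix $\kappa>\kappa'>\sqrt{r+1}$ and put $K=3\kappa R$. Let $\|W\|\le R$, and suppose that $x,y\in W$ are not separated by scalar networks with cutoff $K$. We show that they lie in one orbit if $R$ is large. The required size of $R$ will not depend on $W$, $x$ or $y$.

**1. Features of bounded charge.** For $k\ge0$, let $A_k=\bigoplus Y^{\oplus\dim Y}$, the sum being over the finitely many real irreducible $G$-modules of charge at most $k$. Suppose $k\le K$. For each such $Y$, the values at $x$ of $Y$-valued networks with cutoff $K$ form a subspace of $Y$. Choose a network $f_k:W\to A_k$ with cutoff $K$ whose components at $x$ span all these subspaces.

Let $H_k$ be the stabilizer of $f_k(x)$. It fixes the value at $x$ of every network with cutoff $K$ and output charge at most $k$. In particular, $H_k$ decreases as $k$ grows.

**2. Removing the semisimple part.** Define
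$$k_0=0,\qquad k_{j+1}=k_j+b_j+C_{A_{k_j}},$$
where $b_j$ is the largest of the constants $b(H)$ over the conjugacy classes of stabilizers in $A_{k_j}$. These numbers depend only on $G$ and its inner product. We take $R$ large compared with $k_{d+1}$, where $d=\dim G$.

Suppose that $j\le d$ and $D(H_{k_j})$ does not fix $x$. Apply Lemma 4.4, and imitate the resulting network by Lemma 4.3, with $f_{k_j}$ supplying the second input. We obtain a network for $G$ with cutoff $3R+C_{A_{k_j}}\le K$ and output charge at most $k_{j+1}$. Its value at $x$ is not fixed by $H_{k_j}^0$. Therefore $\dim H_{k_{j+1}}<\dim H_{k_j}$.

The dimension can drop at most $d$ times. So for some $j\le d$, the group $D=D(H_{k_j})$ fixes $x$. Write $H=H_{k_j}$, $A=A_{k_j}$ and $f=f_{k_j}$.

**3. Aligning the two inputs.** A finite generating set of the polynomial invariants on $A$ consists of networks whose cutoff does not depend on $R$. For large $R$, these invariants therefore agree at $f(x)$ and $f(y)$. After moving $y$ within its orbit, we may assume that $f(y)=f(x)$.

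For large $R$ we also have $3\kappa'R+C_A\le K$. By Lemma 4.3, all scalar networks for $H$ with cutoff $\kappa'R$ then agree at $x$ and $y$.

**4. The remaining torus.** The fixed subspace $W^D$ is $H$-invariant, so the squared distance to it is one of these networks. Hence $y\in W^D$.

The group $H/D$ acts on $W^D$. Its Lie algebra is identified with the center of the Lie algebra of $H$, so its dimension is at most $r$. Under this identification, charges for $H/D$ agree with charges for $H$.

Up to isometric isomorphism, $H/D$ belongs to a finite list that is independent of $R$, $W$, $x$ and $y$. Apply the upper bound of Theorem 3.1 to each group in this list. For large $R$, every polynomial $H$-invariant on $W^D$ is a network with cutoff $\kappa'R$. Composing with the projection $W\to W^D$, we conclude that all these invariants agree at $x$ and $y$. Thus $y\in Hx$. ∎

### 4.4 Necessity

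We construct inputs that differ by a phase which no network with a small cutoff can detect.

**Lemma 4.5.** *Let a torus $T\subset G$ act on $\mathbb C^s$, $s\ge4$, with weights $w_1,\dots,w_s$. Let $x:\mathbb C^s\to W$ be real-affine and $T$-equivariant. Suppose that, for every $n\in\mathbb Z^s$:*

*(i) if $\sum n_jw_j$ is a weight of a type in $\mathcal B$, then more than $2s/3$ entries of $n$ are equal;*

*(ii) if $\sum n_jw_j=0$, then all entries of $n$ are equal.*

*Then the value at $x(a)$ of any scalar $\mathcal B$-network depends only on $|a_1|,\dots,|a_s|$.*

*Proof.* Expand the output of each layer in monomials $a^p\bar a^q$, and call $n=p-q$ the exponent of such a monomial. A nonzero coefficient is a weight vector of weight $\sum n_jw_j$.

We claim that every exponent that occurs has fewer than $s/3$ nonzero entries. This holds for the input. In the next layer, each exponent is a sum of at most two exponents from the previous layer, so it has more than $s/3$ zero entries. The common value in (i) must then be zero, which proves the claim by induction.

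At a scalar output, the claim and (ii) force $n=0$. ∎

If $r\le2$, the lower bound of Theorem 4.1 follows from $K_{\rm un}(R)\ge R$. Otherwise let $T$ be a maximal torus and $s=r+1$. Let $u_1,\dots,u_s\in\mathfrak t^*$ be the unit vertices of a regular simplex centered at $0$. If $\bar n$ is the mean of the entries of $n$, then
$$\Big|\sum n_ju_j\Big|^2=\frac sr\sum(n_j-\bar n)^2.$$
Choose weights $w_j=Ru_j+O(1)$ with $|w_j|\le R$ and $\sum w_j=0$. Then $\sum n_jw_j=\sum(n_j-\bar n)w_j$. Since $s/r>1$, for large $R$ and all $n$ we have
$$\Big|\sum n_jw_j\Big|^2\ge R^2\sum(n_j-\bar n)^2\ge\frac{R^2}4\,\#\{j:n_j\ne n_*\},$$
where $n_*$ is an integer nearest to $\bar n$. So (i) and (ii) hold for every cutoff $K<R\sqrt{s/12}$.

Let $V_j$ be the complex irreducible module with extremal weight $w_j$, and let $e_j\in V_j$ be a nonzero vector of that weight. Choose a regular element $\xi\in\mathfrak t$, and put
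$$x(a)=(\xi,a_1e_1,\dots,a_se_s)\in\mathfrak g\oplus V_1\oplus\dots\oplus V_s.$$
For large $R$ this module has charge at most $R$. If $gx(a)=x(a')$, then $g$ fixes $\xi$. Hence $g\in T$, and $\prod a_j=\prod a_j'$.

Thus $x(1,1,\dots,1)$ and $x(-1,1,\dots,1)$ lie in different orbits, while Lemma 4.5 shows that they are not separated. This completes the proof of Theorem 4.1. ∎

## 5 The rotation group $\mathrm{SO}(\nu)$

Let $G=\mathrm{SO}(\nu)$ with $\nu\ge3$, so that $r=\lfloor\nu/2\rfloor$ and $d=\nu(\nu-1)/2$. Identify the weights with $\mathbb Z^r$, with its standard Euclidean norm. The *order* of a type with highest weight $\lambda$ is $|\lambda|_1$. It is the least $k$ for which the type occurs in $(\mathbb C^\nu)^{\otimes k}$, and it bounds the $\ell_1$ norms of all its weights.

Let $\mathcal S_L$ consist of the spaces of homogeneous harmonic polynomials of degrees $0,\dots,L$. These are the types in symmetric tensors of order at most $L$. They are what $L$ differentiation layers deliver in the $\nu$-dimensional analog of the convnet of [18], and signals with many channels give arbitrary multiplicities.

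Let $k_{\rm un}(\nu,L)$ and $k_{\rm ex}(\nu,L)$ be the least integers $K\ge L$ for which the types of order at most $K$ are universal, respectively exact, for $\mathcal S_L$. In this section, $c$ and $C$ denote positive absolute constants.

**Theorem 5.1.** *For all $\nu,L\ge3$,*
$$k_{\rm un}(\nu,L)\ge c\,\nu L,\qquad k_{\rm ex}(\nu,L)\ge c\,\nu^{3/2}\sqrt{L(L+\nu)}.$$
*Every finite set $\mathcal B$ that is exact for $\mathcal S_L$ satisfies $\Sigma(\mathcal B)\ge L^{c\nu^2}$. Conversely, for each $\nu\ge3$ and all sufficiently large $L$,*
$$k_{\rm un}(\nu,L)\le2\nu L,\qquad k_{\rm ex}(\nu,L)\le\tfrac12\nu^{3/2}L.$$

For bounded $L$ we need the following lemma, proved in Appendix A.

**Lemma 5.1.** *If $\mathcal B$ is finite and exact for $\mathcal S_3$, then $\Sigma(\mathcal B)\ge e^{c\nu^2}$.*

*Proof of Theorem 5.1.*

**1. Upper bounds.** We have $|\lambda|\le|\lambda|_1\le\sqrt r\,|\lambda|$. So the bounds follow from Theorems 3.1 and 4.1, because $3\sqrt{r(r+1)}<2\nu$ and $\sqrt{r(d+1)}<\nu^{3/2}/2$.

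**2. The lower bound for $k_{\rm un}$.** We may assume that $\nu\ge12$. Put $s=2\lfloor\nu/6\rfloor$ and $h=\lfloor L/3\rfloor$. For an absolute $\eta>0$ and every even $s\ge4$, there is a cubic graph on $[s]$ in which each set $U$ of at most $s/2$ vertices has at least $\eta|U|$ outgoing edges. For large $s$ this follows from [4], and for the remaining $s$ any connected cubic graph will do.

Orient the $3s/2\le r$ edges, and give each edge $e$ its own coordinate plane with complex coordinate $z_e$. For a vertex $j$, set
$$M_j=\prod_{e\text{ leaves }j}z_e^h\prod_{e\text{ enters }j}\bar z_e^h.$$
This is a harmonic polynomial of degree $3h\le L$. It is a weight vector, of weight $w_j$ say. If $n_*$ is an integer median of $n\in\mathbb Z^s$, expansion applied to the sets $\{n_j>n_*\}$ and $\{n_j<n_*\}$ gives
$$\Big|\sum n_jw_j\Big|_1=h\sum_{\text{edges }ij}|n_i-n_j|\ge h\eta\,\#\{j:n_j\ne n_*\}.$$
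Hence Lemma 4.5 applies to $x(a)=(\operatorname{Re}(a_jM_j))_{j\le s}$ whenever all orders in $\mathcal B$ are less than $\eta hs/3$.

On the other hand, the integral of the product of the inputs over the unit sphere is an invariant. Only the terms of weight zero contribute to it, so
$$\int_{S^{\nu-1}}\prod_j\operatorname{Re}(a_jM_j)=2^{1-s}\operatorname{Re}\Big(\prod_ja_j\Big)\int_{S^{\nu-1}}\prod_e|z_e|^{2h}.$$
This separates $x(1,\dots,1)$ from $x(-1,1,\dots,1)$. Therefore $k_{\rm un}\ge\eta hs/3\ge c\nu L$.

**3. Two volume estimates.** By Weyl's integration formula, class functions can be integrated over the rotation angles $t\in[-\pi,\pi]^r$ with density
$$\frac1{|\mathcal W|(2\pi)^r}\prod_{\alpha>0}4\sin^2\frac{\alpha(t)}2.$$
Here $\mathcal W$ is the Weyl group. The $N=(d-r)/2$ positive roots are $t_i\pm t_j$ for $i<j$, together with $t_i$ when $\nu$ is odd. We claim that, for $u>0$ and $0<\epsilon\le1$,
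$$\mathbb P(|t|\le u\sqrt r)\le(2u)^d,\qquad\mathbb P(|t|_\infty\le\epsilon)\ge(\epsilon/5)^d.\tag{5.1}$$

For the first bound, the mean of $\alpha(t)^2$ over the positive roots is at most $2|t|^2/r$. By the inequality of means, the product in the density is at most $(2u^2)^N$ on the ball. The ball has volume at most $(\sqrt{2\pi e}\,u)^r$.

For the second bound, substitute $t=\epsilon t'/\pi$ with $t'\in[-\pi,\pi]^r$, and use
$$|2\sin(\alpha(t)/2)|\ge\frac{2\epsilon}{\pi^2}|\alpha(t')|\ge\frac\epsilon5\,|2\sin(\alpha(t')/2)|.$$

**4. The size of an exact set.** Define $z\in(0,1)$ by $z/(1-z)=L/(4\nu)$, and put $q=4z/(1-z)^2$. Consider
$$\phi(g)=(1-z)^\nu\sum_{l\ge0}z^l\chi_{\operatorname{Sym}^l}(g)=\frac{(1-z)^\nu}{\det(1-zg)}=\prod_{j=1}^r\frac1{1+q\sin^2(t_j/2)}.$$
This function has the form used in Lemma 3.1. Under the corresponding distribution, $l$ has mean $L/4$, so $p(\mathcal S_L)\ge3/4$.

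Put $\epsilon=(qr)^{-1/2}$ and $\theta=\sqrt{L(L+\nu)/\nu}$. Since $r\ge\nu/3$,
$$\epsilon^{-2}\ge\frac L3\Big(1+\frac L{4\nu}\Big)\ge\max\Big(1,\frac{\theta^2}{12}\Big).$$
Moreover,
$$1-q|t|^2/4\le\phi\le(1+q|t|^2/\pi^2)^{-1}.$$
Thus $\phi\ge3/4$ when $|t|_\infty\le\epsilon$, and $\phi\le4^{-j}$ when $|t|\ge2^j\pi\epsilon\sqrt r$. By (5.1),
$$\int\phi^d\le(2\pi\epsilon)^d+\sum_{j\ge0}(2^{j+2}\pi\epsilon)^d\,4^{-jd}\le(40\epsilon)^d.$$
So (3.4) applies with $v=\epsilon^d$ and $\Lambda=40$, and gives
$$\Sigma(\mathcal B)\ge(c\theta)^d.\tag{5.2}$$
Since $\theta\ge\sqrt L$, this proves $\Sigma(\mathcal B)\ge L^{c\nu^2}$ when $L$ exceeds an absolute constant. Lemma 5.1 covers the remaining $L$.

**5. The lower bound for $k_{\rm ex}$.** Let $\mathcal B$ consist of the types of order at most $K$. We claim that
$$\Sigma(\mathcal B)\le\binom{K+\nu^2}K,\qquad\Sigma(\mathcal B)\le\big(C(1+K/\nu^2)\big)^d.\tag{5.3}$$
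The first bound holds because the matrix coefficients are polynomials of degree at most $K$ in the entries of $g$.

For the second, use Weyl's formula $\dim\lambda=\prod_{\alpha>0}\langle\lambda+\rho,\alpha\rangle/\langle\rho,\alpha\rangle$, where $\rho$ is half the sum of the positive roots. The numerators have mean $\langle\lambda+\rho,2\rho\rangle/N\le C\nu(1+K/\nu^2)$. The denominators are positive multiples of $1/2$, and each value occurs at most $\nu$ times. Their product is therefore at least $N!/(2\nu)^N\ge(c\nu)^N$. Hence $\dim\lambda\le(C(1+K/\nu^2))^N$. There are at most $(2K+1)^r\le C^d(1+K/\nu^2)^r$ types, and $2N+r=d$. This proves (5.3).

Suppose that $\mathcal B$ is exact. Lemma 5.1 and the first bound in (5.3) give $K\ge c\nu^2$. Inequality (5.2) and the second bound give $K+\nu^2\ge c\nu^2\theta$. Together they give $K\ge c\nu^2\theta$, as required. ∎

The counting obstruction is already visible in dimension four. Types of $\mathrm{SO}(4)$ are pairs of spins $(j_1,j_2)$, of order $2\max(j_1,j_2)$. Four harmonic inputs of degree $L$, each of type $(L/2,L/2)$, have $(L+1)^2$ independent multilinear invariants. Every tree contains a pair of inputs, and each of the three pairings accounts for at most $(\lfloor K/2\rfloor+1)^2$ invariants. Thus $k_{\rm ex}(4,L)\ge2(L+1)/\sqrt3-2$, which exceeds $L$ for $L\ge6$.

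## 6 Discussion

The planar rule of [18], that hidden charges need not exceed input charges, extends to every compact connected Lie group at large input charge, at the cost of a factor. This factor is of order $\sqrt r$ for uniform approximation and $\sqrt d$ for computing all polynomial invariants, and neither order can be improved.

In particular, for large $\nu$ and $L$ large in terms of $\nu$, networks of hidden order $2\nu L$ approximate all continuous $\mathrm{SO}(\nu)$-invariants of derivatives up to order $L$. Yet some multilinear invariant cannot be approximated by them together with its derivatives. Any proof of universality that first produces all polynomial invariants therefore overestimates the necessary order by a factor of at least $c\sqrt\nu$.

The lower bounds persist if networks may also apply smooth activation functions to invariant features, with exactness understood as in Lemma 2.1(b). In Lemma 4.5 such features are constant on the family $|a_j|=1$, so the activations can be replaced there by constants. In Lemma 2.1 they can be replaced by Taylor polynomials.

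Our upper bounds use compactness and give no explicit value of $R$ or $L$ from which they hold. We do not prove matching upper bounds when $L$ is small relative to $\nu$. It is natural to ask whether both lower bounds of Theorem 5.1 give the correct order for all $\nu,L\ge3$. We have also made no attempt to optimize the absolute constants.

## Appendix A. Proof of Lemma 5.1

Since $\Sigma(\mathcal B)\ge2$, we may assume that $\nu$ is large. Put $n=\lfloor(\nu-1)/3\rfloor$. Embed $H=\mathrm O(n)^3$ in $\mathrm{SO}(\nu)$ by letting it act on three blocks of $n$ coordinates, and on one further coordinate by the product of the determinants. The $H$-module $U=\mathbb R^n\otimes\mathbb R^n\otimes\mathbb R^n$ is identified with the space of harmonic cubics $\sum u_{abc}x_ay_bz_c$.

**Restriction to $H$.** By the first fundamental theorem for $\mathrm O(n)$, the polynomial $H$-invariants of copies of $U$ are spanned by complete contractions that pair indices in the same position. Each such contraction comes from an $\mathrm{SO}(\nu)$-invariant of harmonic cubics and three symmetric matrices. Indeed, insert the $i$th matrix in each contraction of $i$th indices, and then substitute the three block projections for the matrices.

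By assumption, this $\mathrm{SO}(\nu)$-invariant is a $\mathcal B$-network. The substitution is affine and $H$-equivariant. Hence the set $\mathcal B_H$ of $H$-constituents of types in $\mathcal B$ is exact for $\{1,U_{\mathbb C}\}$. Restriction of matrix coefficients shows that $\Sigma(\mathcal B_H)\le\Sigma(\mathcal B)$.

Put $b_k=\int_{\mathrm O(n)}|\operatorname{tr}g|^k\,dg$. Apply (3.3) to $H$, with $\phi=\chi_U/n^3$; its proof did not use connectedness. For even $m\ge4$ we get
$$b_m^3\le\Sigma(\mathcal B)\sum_{m/3\le k\le2m/3}\binom mk\,b_k^3\,b_{m-k}^3.\tag{A.1}$$

**Moments of the trace.** By a theorem of Rains [16], for even $k$ the number $b_k$ counts the fixed-point-free involutions of $[k]$ with no increasing subsequence longer than $n$. Thus $b_k\le(k-1)!!\le\sqrt{k!}$ for even $k$. For odd $k$, the Cauchy–Schwarz inequality gives $b_k\le\sqrt{(k-2)!!\,k!!}\le\sqrt{k!}$.

Take $m=2\lfloor n^2/60\rfloor$ and $\ell=n+1$, so that $m\ge4\ell$ for large $n$. In a fixed-point-free involution, the positions of an increasing subsequence are disjoint from its values, since the two members of a transposition form an inversion. Prescribing $\ell$ positions and $\ell$ values therefore prescribes $\ell$ disjoint transpositions. A uniformly random such involution of $[m]$ has an increasing subsequence of length $\ell$ with probability at most
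$$\binom m\ell^2\Big(\frac2m\Big)^\ell\le\Big(\frac{2e^2m}{\ell^2}\Big)^\ell\le\frac12.$$
Consequently $b_m\ge\frac12(m-1)!!\ge\frac12\sqrt{m!/m}$.

Substitute these estimates in (A.1). In the range of summation we have $\binom mk\ge2^{m/3}$, so
$$\frac1{8m^{3/2}}\le\Sigma(\mathcal B)\sum_{m/3\le k\le2m/3}\binom mk^{-1/2}\le\Sigma(\mathcal B)\,m\,2^{-m/6}.$$
Since $m\ge c\nu^2$, the lemma follows. ∎
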